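\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Chase}{\mathrm{Chase}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sens}{\mathrm{sens}}
\DeclareMathOperator*{\avg}{avg}

\title{Transformers are not RNNs Either:\\ A Polynomial Depth Lower Bound for Stable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers with Chain-of-Thought (CoT) can simulate Recurrent Neural Networks (RNNs), but the general simulation is as sequential as the RNN itself. Ruling out every efficient parallel simulation would separate $\mathrm P$ from $\mathrm{NC}$. We rule out parallel simulation by smooth networks whose gradients do not explode. We give a task with $n$ dependent retrieval steps, on inputs of length $N=\mathrm{poly}(n)$, that a $1$-Lipschitz RNN solves with $O(k\log N)$ bits of memory. We prove that every stable network of size at most $N^{k/29}$ that solves it with depth $L$ and $T$ steps of CoT has $LT\ge n$. The bound is tight up to a logarithmic factor and uses no complexity conjecture. It applies to Transformers with bounded weights and gradients, with any mask, polynomial width and polynomial padding. In this task, irrelevant tokens may be arbitrary vectors. For purely discrete tokens we prove the same bound unless some activation is sensitive to $N^{1-\eps}$ tokens.
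\end{abstract}

\section{Introduction}

A Transformer processes all positions of its input at once, and an RNN processes them one after another. The RNN needs much less memory, and the cost of that saving is well understood. Wen, Dang and Lyu \cite{WDL} proved that RNNs with sublinear memory fail at in-context retrieval, however long their CoT is. They also proved that Transformers with CoT can simulate RNNs, and concluded that the gap between the two is one-sided.

{\em Can Transformers replace RNNs and stay parallel?} The simulation in \cite{WDL} spends many CoT steps on each recurrent step, so it gives up the main advantage of the Transformer. Often this can be avoided. Logarithmic depth suffices for finite automata \cite{Liu} and for pointer chasing \cite{SHT}. With padding and polylogarithmic depth, Transformers reach all of $\mathrm{NC}$ \cite{MS25}.

Some recurrent computations are widely believed to have no such shortcut. This belief motivates CoT and recurrent-depth models, but the arguments for it rest on conjectures from circuit complexity \cite{MS23,Li}. The unconditional lower bound of Chen, Peng and Wu \cite{CPW} concerns narrow causal Transformers with at most about $\log\log N$ layers. For unrestricted networks of polynomial size, a polynomial depth lower bound would prove $\mathrm P\not\subseteq\mathrm{NC}$.

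Trained networks, however, are meant to satisfy a condition that general circuits ignore: a small change in one layer should not become a huge change in a later one. This suggests the following question.
\begin{center}
{\em Can a stable RNN always be replaced by a stable network of small depth and polynomial size?}
\end{center}

\textbf{Our Contributions.} We show that it cannot. Our task, $\Chase$, consists of $n$ hops. Each hop retrieves several tokens, and their sum determines which tokens the next hop retrieves.

\begin{enumerate}
\item \textbf{Stable networks cannot parallelize RNNs.} (Section~\ref{sec:main})
\begin{itemize}
\item A $1$-Lipschitz RNN with $O(k\log N)$ bits of memory solves $\Chase$ in one pass, without CoT.
\item Every stable network of size at most $N^{k/29}$ needs depth times CoT length at least $n=N^{\Omega(1)}$. The wiring and the smooth gates are arbitrary, and gradients may be polynomially large in $n$.
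\item Hence an RNN with $O(\log N)$ bits defeats any given polynomial size, and an RNN with $O(\log^2N)$ bits defeats all polynomial sizes at once.
\end{itemize}
\item \textbf{On discrete tokens, parallelization requires highly sensitive activations.} (Section~\ref{sec:discrete})
\begin{itemize}
\item The first result lets irrelevant tokens be arbitrary vectors. With a finite vocabulary, the bound still holds if each activation is noticeably affected by at most $N^{1-\eps}$ tokens.
\item If sensitivity is measured exactly, we need no assumption on the gates. In particular, circuits of a given polynomial size whose gates have sensitivity at most $\sqrt N$ need depth $N^{1/2-\eps}$.
\end{itemize}
\end{enumerate}

\textbf{Implications.} Among stable models, the gap between RNNs and Transformers has two sides. RNNs lack memory, while Transformers lack sequential steps, and polynomial width or padding does not supply them. We know of no earlier unconditional result that excludes polylogarithmic depth for stable Transformers of polynomial size on a task that deeper stable networks can solve.

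\section{Related Works}

\textbf{Comparison Between Transformers and RNNs.} The advantage of Transformers in retrieval is proved by memory arguments \cite{WDL}. In the other direction, RNNs are known to beat one-layer Transformers \cite{BHBK}. For constant depth, the usual state-tracking separation assumes $\mathrm{TC}^0\ne\mathrm{NC}^1$ \cite{MS23,Olmo}. The communication method of \cite{CPW}, extended to hybrid models in \cite{Ye}, needs no stability assumption, but it needs a causal mask, small width and small depth.

\textbf{Sensitivity of Transformers.} Several works show that restricted Transformers fail on highly sensitive functions such as parity, or need long CoT for them \cite{Hahn,HR,AHRH}. Parity has circuits of logarithmic depth, so these results do not identify a sequential task. Our task can be solved within the class that we bound, and what we show to be necessary is depth.

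\textbf{Parallelizing Stable Recurrences.} Strictly contractive RNNs can be approximated by truncated feed-forward models \cite{MH}, and predictable dynamics can be evaluated by parallel solvers \cite{Gon}. Our RNN has Lipschitz constant $1$, so it lies at the boundary of the contractive regime.

\textbf{Restricted Circuits.} Raz and McKenzie \cite{RM} separated monotone $\mathrm{NC}$ from monotone $\mathrm P$. Ikenmeyer et al.\ \cite{Ike} transferred monotone lower bounds to hazard-free circuits, which must tolerate undefined input bits. Our irrelevant tokens play a similar role. Our networks, however, may use arbitrary smooth gates, cancellation and polynomial amplification.

\textbf{Origins of the Technique.} We take from Rossman \cite{Ros} the idea that a gate of low sensitivity sees only a small part of a hidden random pattern. Our closed sets follow the spirit of Razborov's approximation method \cite{Raz}, and our count of chains resembles the count of sensitive walks in \cite{GSTW}. The task is a chain of tabulation hashes \cite{PT}. Hash chains are sequential in the random oracle model \cite{MMV}, where an algorithm can read only a small part of the hash function. Here the network reads every table in full. The main new step is an averaging argument (Lemmas~\ref{lem:avg} and~\ref{lem:step}) that keeps the approximation error from growing over polynomially many hops.

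\section{Preliminaries}

Logarithms are in base $2$, all functions are measurable, and $\avg_j$ denotes the average over $j\in[K]$.

\textbf{Tokens.} An input is a sequence of $N$ tokens in $[-1,1]^d$. The value $\val(x)\in\{0,1\}^d$ of a token records which of its coordinates are positive. A token is \emph{Boolean} if it lies in $\{\pm1\}^d$.

\textbf{The Task.} Let $\F$ be a field whose size $m$ is a power of two. Let $K\le m$, and identify $[K]$ with a subset of $\F$. Let $k$ be a positive multiple of $3$ and put $d=k\log m$. We identify $\{0,1\}^d$ with the polynomials over $\F$ of degree less than $k$, so that addition is bitwise XOR.

\begin{definition}[$\Chase$]
The input consists of $N=nKm$ tokens $x_{t,j,a}$, listed in lexicographic order of $(t,j,a)\in[n]\times[K]\times\F$. Put
\[
\sigma_0=0,\qquad \sigma_t=\sum_{j=1}^K\val\big(x_{t,j,\sigma_{t-1}(j)}\big).
\]
The answer is the first bit of $\sigma_n$. The $nK$ tokens in these sums are \emph{consulted}. An input is \emph{valid} if all consulted tokens are Boolean.
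\end{definition}

Thus the input has $n$ tables with $K$ rows each, and hop $t$ consults one token in each row of table $t$. The other tokens do not affect the answer.

\textbf{Networks.} A network of depth $L$ has real-valued nodes in layers $0,\dots,L$. A node in layer $0$ is a function of one token. Every other node applies a gate $\varphi:\R^2\to\R$ to two nodes of the previous layer. Different nodes may use different gates. One node is the output, and it takes values in $[0,1]$. The \emph{size} is the number of nodes.

An \emph{$\eta$-run} on an input is a forward pass with errors. It assigns to each node of layer $0$ a number within $\eta$ of its true value. It assigns to each other node a number within $\eta$ of its gate applied to the numbers assigned to its arguments.

\begin{definition}[Stable Network]
A network is \emph{$B$-stable} if the following hold.
\begin{enumerate}
\item[(S1)] All nodes take values in $[-1,1]$. The nodes of layer $0$ are $B$-Lipschitz in the sup norm.
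\item[(S2)] On $[-1,1]^2$, each gate is $C^2$, its gradient has $\ell_1$ norm at most $B$, and its Hessian has operator norm at most $B$.
\item[(S3)] For every input and every $\eta\le1/B$, every $\eta$-run is within $B\eta$ of the true value at every node.
\end{enumerate}
\end{definition}

Condition (S3) holds when gradients do not explode. Indeed, if the map from each layer to each later layer is $\Lambda$-Lipschitz in the sup norm, with $\Lambda\ge1$, then adding up the effects of the errors gives (S3) with $B=(L+1)\Lambda$. Only the composed maps matter. The product of the Lipschitz constants of the individual layers may be exponentially large.

\textbf{Chain-of-Thought Reasoning.} A \emph{model} with $T\ge1$ steps has a network with output $y_c$ for every binary string $c$ of length less than $T$. On input $X$ it starts from the empty string. It repeatedly extends the current string $c$ by a bit that equals $1$ with probability $y_c(X)$. The $T$-th bit is its answer, so $T=1$ means no CoT. The model has depth $L\ge1$ and size $W$ if all its networks have depth at most $L$ and size at most $W$. It is $B$-stable if all its networks are. We assume nothing about how errors spread across sampled steps.

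\textbf{Standard Parameters.} Except in Theorem~\ref{thm:digital}, $B\ge2^{10}$ is a power of two, $n,k\le B$, and $K=B^6$.

\section{Can Transformers Run an RNN in Parallel?}\label{sec:main}

In this section $m=B^{50}$, so $N=nB^{56}$. We first give the RNN, then the lower bound for general networks, and then its form for Transformers. Full proofs are in Appendix~\ref{app}.

\subsection{A Small Stable RNN Solves $\Chase$}

\begin{theorem}\label{thm:rnn}
There is an RNN with $O(k\log N)$ bits of memory that solves $\Chase$ on every valid input, without CoT. Its transition is a ReLU network of size $\mathrm{poly}(k,\log N)$. In the sup norm, each state is a $1$-Lipschitz function of any earlier state and the tokens in between.
\end{theorem}

\textbf{Proof Sketch.} The RNN stores $\sigma_{t-1}$, a running sum and its position. We implement its Boolean transition by minima, maxima and sign changes. \qed

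\subsection{Stable Networks Need One Layer per Hop}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $B$ be sufficiently large. Suppose that a $B$-stable model of size at most $B^{2k}$, with depth $L$ and $T$ steps, solves $\Chase$ with probability at least $2/3$ on every valid input. Then
\[
LT\ge n .
\]
\end{theorem}

Note that $B^{2k}\ge N^{k/29}$, and that $n=N^{\Omega(1)}$ whenever $B$ is polynomial in $n$. At the extreme $k=\Theta(B)$, the theorem covers size $2^{N^{\Omega(1)}}$.

\textbf{Proof Sketch.} Take a random input. We \emph{break} hop $t$ by resampling one of its $K$ consulted tokens. We show by induction that each node in the first $t$ layers is almost unchanged by a random break of hop $t$.

Suppose that this holds for $t$, and average the $K$ broken forward passes node by node. If their values have spread $\eps$, then smoothness makes the average a forward pass with errors of order $\eps^2$. By stability, the true values are within $B^2\eps^2$ of the average, and this holds for one more layer as well. Since $B^2\eps^2$ is smaller than $\eps$, the error does not accumulate.

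It remains to study the broken inputs. After a break of hop $t$, the positions of the original later hops look random. A stable node notices few tokens, so it notices only $O(k)$ of the $K$ tokens of hop $t+1$. The average, and hence the true value, is therefore almost unchanged by a random break of hop $t+1$. \qed

The depth bound is optimal up to a logarithmic factor, and the size bound up to a constant in the exponent.

\begin{proposition}\label{prop:tight}
Suppose that $B\ge C_0nk\log N$, for a suitable absolute constant $C_0$. Then $\Chase$ is solved without CoT, with probability at least $2/3$ on every valid input, by
\begin{enumerate}
\item a $B$-stable network of depth $O(n\log N)$ and size $N^{O(1)}$, and
\item a $B$-stable network of depth $O(k\log N\log 2n)$ and size $N^{O(k)}$.
\end{enumerate}
\end{proposition}

\subsection{Width and Padding Cannot Close the Gap}

We consider Transformers built from linear token embeddings, softmax attention, feed-forward blocks, residual connections and layer or RMS normalization. The feed-forward blocks may be gated. Their activation is a fixed $C^2$ function with bounded first and second derivatives, such as GELU or SiLU. Position embeddings, padding and the fixed attention mask are arbitrary, and layers may share weights. Tokens are generated by sampling from the output softmax.

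\begin{definition}[Bounded Transformer]
Let $\Lambda\ge2$. A Transformer is \emph{$\Lambda$-bounded} if the following hold for all inputs and generated prefixes.
\begin{enumerate}
\item The absolute values of residual-stream entries and biases, the head dimension, and the absolute row sums of the weight matrices are at most $\Lambda$. The constant added under the square root in each normalization is at least $1/\Lambda$.
\item The map from the residual stream at one layer to that at any later layer is $\Lambda$-Lipschitz in the sup norm, within distance $1$ of every state that occurs.
\end{enumerate}
\end{definition}

\begin{corollary}\label{cor:trans}
For every constant $C$ and every large power of two $n$, there is a choice of parameters for $\Chase$, with $n$ hops and length $N=n^{O(1)}$, such that:
\begin{enumerate}
\item an RNN with $O(\log N)$ bits of memory solves it without CoT;
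\item if an $n^C$-bounded Transformer with $L'$ layers and at most $N^C$ arithmetic operations per forward pass solves it with probability at least $2/3$ on every valid input, generating $T'$ tokens, then $L'T'=\Omega(n/\log^2n)$.
\end{enumerate}
The implicit constants depend on $C$.
\end{corollary}

\textbf{Proof Sketch.} Computing each softmax by a balanced tree of pairwise merges turns a Transformer layer into a stable network of depth $O(\log N)$. \qed

\section{On Discrete Tokens, Parallelization Requires Sensitive Activations}\label{sec:discrete}

The proof of Theorem~\ref{thm:main} uses non-Boolean tokens only to show that stable nodes notice few tokens. We now make this property a hypothesis, which lets us treat a finite vocabulary.

Let $\mu$ be any distribution on tokens under which $\val$ is uniform, such as the uniform distribution on Boolean tokens. A \emph{random input} has independent tokens with law $\mu$. In this section, stability is required only for inputs whose tokens lie in the support of $\mu$.

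\begin{definition}[Sensitivity]
Let $X^{\pi\leftarrow\xi}$ be the input $X$ with the token at position $\pi$ replaced by $\xi$. For a real function $u$, put
\[
\sens_\delta(u,X)=\sum_\pi\Pr_{\xi\sim\mu}\Big[\,|u(X^{\pi\leftarrow\xi})-u(X)|>\delta\,\Big].
\]
A model has \emph{sensitivity $s$ at scale $\delta$} if, with probability at least $1-N^{-2k}$ over a random input $X$, every node $u$ of every one of its networks has $\sens_\delta(u,X)\le s$.
\end{definition}

\subsection{Stable Networks}

\begin{theorem}\label{thm:sens}
Let $m\ge B^8$. Consider a $B$-stable model of size at most $B^{2k}$, with depth $L$, $T$ steps, and sensitivity $m/B^8$ at scale $B^{-6}$. If $LT<n$, then it solves $\Chase$ on a random input with probability at most $1/2+5/B$.
\end{theorem}

The permitted sensitivity is at least $N/B^{15}$. Taking $m$ to be a large constant power of $B$ makes this $N^{1-\eps}$, for any fixed $\eps>0$. For comparison, every function has sensitivity at most $N$.

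\subsection{Networks with Arbitrary Gates}

At scale $0$, smoothness and stability are unnecessary. The next theorem therefore allows rounding, hard attention and data-dependent routing. It also allows greedy CoT, unrolled into one network.

\begin{theorem}\label{thm:digital}
Let $K=k^2\le m$. Consider a network with arbitrary gates, output in $\{0,1\}$, size $W$, and sensitivity $s\le m/4$ at scale $0$. Suppose that
\[
nKW(2s/m)^{k/3}\le 1/25 .
\]
If the network solves $\Chase$ on a random input with probability at least $2/3$, then its depth is at least $n$.
\end{theorem}

For example, fix $C$ and $\eps$, and take $n\approx N^{1/2-\eps}$ and a large constant $k$. Then Boolean circuits of size $N^C$ and sensitivity $\sqrt N$ need depth about $N^{1/2-\eps}$. The circuit that follows the hops in order has depth $O(n\log N)$ and sensitivity at most $nK+1\le\sqrt N$.

\section{Conclusion and Discussion}

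We proved that a small $1$-Lipschitz RNN performs a computation that no stable network of the permitted size can speed up beyond one hop per layer. Together with \cite{WDL}, this shows that RNNs and shallow stable Transformers each have an ability that the other lacks.

The results have three limitations. First, they do not cover unrestricted networks. With $k=\Theta(\log N)$, Theorem~\ref{thm:main} without its stability hypothesis would place a problem in $\mathrm P$ outside nonuniform $\mathrm{NC}$. On a finite vocabulary we also need the sensitivity hypothesis. Second, the permitted gradients are only a small power of $N$ and are measured in the sup norm, so constructions with weights of order $N$ are not covered. Third, the exponents in Section~\ref{sec:main} are not optimized, and the bounds are asymptotic. It would be interesting to know whether depth $N^{1-o(1)}$ can be forced, and whether Theorem~\ref{thm:main} holds for nonsmooth gates.

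\appendix
\section{Omitted Proofs}\label{app}

Throughout, $w=k/3$. Both of our choices of $K$ satisfy $K>k$.

\subsection{Building Blocks: A Hidden Path}\label{app:path}

We generate the consulted tokens separately from the rest of the input. Let $P=[n]\times[K]$ be the set of rows. Let $P_{\le t}$ and $P_{>t}$ be the rows of the tables up to $t$ and after $t$. Draw a random input $Y$, and independently draw tokens $\xi_p\sim\mu$ for $p\in P$. Put
\[
\sigma_0=0,\qquad\sigma_t=\sum_j\val(\xi_{t,j}),\qquad\pi_{t,j}=(t,j,\sigma_{t-1}(j)).
\]
For an input $Z$ and a set $A\subseteq P$, let $Z^A$ be obtained from $Z$ by writing $\xi_p$ at position $\pi_p$ for every $p\in A$. For a function $u$ on inputs, we abbreviate $u(Y^A)$ to $u(A)$.

The positions $\pi_{t,j}$ depend only on tokens for earlier tables. Hence, for every fixed $A$, the input $Y^A$ is a random input. On $Y^P$ the consulted tokens are the $\xi_p$, and the answer is the first bit of $\sigma_n$.

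A \emph{base} is a set
\[
G_{t,j}=P_{\le t}\setminus\{(t,j)\}.
\]
It describes a path that is broken in hop $t$. Let $\omega$ denote additional independent randomness, which we will use for sampling.

\begin{lemma}[Independence]\label{lem:ind}
Let $G=G_{t,j}$, and let $S\subseteq P_{>t}$ have size at most $k$. Given $(Y,\xi_G,\omega)$, the variables $\pi_p$ and $\xi_p$ for $p\in S$ are mutually independent. Each $\pi_p$ is uniform in row $p$, and each $\xi_p$ has law $\mu$.
\end{lemma}

\begin{proof}
In each table $t'\ge t$, choose one row outside $G\cup S$. This is possible because $|S|<K$. Condition on $Y$, on $\omega$, and on all $\xi_p$ outside the chosen rows. The remaining tokens make $\sigma_t,\dots,\sigma_n$ independent and uniform. A uniform polynomial of degree less than $k$ has independent uniform values at any $k$ points. So the positions $\pi_p$, $p\in S$, are independent and uniform under this conditioning, which includes $\xi_S$. Finally, $\xi_S$ is independent of $(Y,\xi_G,\omega)$.
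\end{proof}

Fix a scale $\delta\ge0$.

\begin{definition}[Chain]
A \emph{chain} for $u$ over $G=G_{t,j}$ is a sequence of $r\ge1$ disjoint nonempty blocks $D_1,\dots,D_r\subseteq P_{>t}$, of total size at most $k$, such that the sets $S_i=D_1\cup\dots\cup D_i$ satisfy
\[
|u(G\cup S_i)-u(G\cup (S_i\setminus\{p\}))|>\delta\qquad\text{for all } i \text{ and all } p\in D_i .
\]
Its size is $|S_r|$. It is \emph{long} if its size exceeds $w$.
\end{definition}

Fix a family of functions, and call an input $X$ \emph{typical} if $\sens_\delta(u,X)\le s$ for every $u$ in the family. To handle CoT, the next lemma lets the function depend on the input.

\begin{lemma}[Counting Chains]\label{lem:count}
Fix $G=G_{t,j}$. For each input $Z$, let $u_Z$ be a member of the family, chosen as a function of $(Z,\xi_G,\omega)$. Call $(D_1,\dots,D_r)$ \emph{counted} if it is a chain over $G$ for $u_{Y^{S_r}}$ and all the inputs $Y^{G\cup S_i}$ are typical. The expected number of counted chains of size $h$ is at most $\frac12(2s/m)^h$.
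\end{lemma}

\begin{proof}
We view a chain from its last input. Let $Z$ be a random input. For each $p\in P_{>t}$, let $\pi'_p$ be uniform in row $p$ and let $\xi'_p\sim\mu$. Take all of these independent of each other and of $(\xi_G,\omega)$.

Fix $S\subseteq P_{>t}$ of size $h\le k$. By Lemma~\ref{lem:ind}, exchanging $\xi_p$ with $Y_{\pi_p}$ for all $p\in S$ preserves the joint law of $Y$, $\pi_S$, $\xi_S$, $\xi_G$ and $\omega$. Therefore
\[
\big(Y^S,(\pi_p,Y_{\pi_p})_{p\in S},\xi_G,\omega\big)
\quad\text{and}\quad
\big(Z,(\pi'_p,\xi'_p)_{p\in S},\xi_G,\omega\big)
\]
have the same law. So we may compute the probability of each possible chain in the second space. There the function is $u_Z$ and the last input of the chain is $Z^G$. Removing a row $p$ means writing $\xi'_p$ at $\pi'_p$.

Fix the sequence of block sizes, for which there are $2^{h-1}$ choices. List the rows of the chain as $p_1,\dots,p_h$, starting with those of $D_r$ and ending with those of $D_1$. Condition on $Z,\xi_G,\omega$ and on the pairs $(\pi'_p,\xi'_p)$ of the rows listed so far. This determines the input $X$ at which the next row is tested, because $X$ is obtained from $Z^G$ by removing the blocks already completed.

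The test requires that $X$ be typical and that removing the next row change $u_Z$ by more than $\delta$. Summed over all unlisted rows, the conditional probability of passing is zero if $X$ is not typical. Otherwise it is at most $\sens_\delta(u_Z,X)/m\le s/m$. Summing in turn over $p_h,\dots,p_1$ gives at most $(s/m)^h$.
\end{proof}

If $s\le m/4$, then summing over $h$ gives
\begin{equation}\label{eq:chains}
\Pr[\text{some counted chain has size at least } h]\le(2s/m)^h .
\end{equation}
We apply this to the family of all nodes of a model with sensitivity $s$ at scale $\delta$. There are at most $(nK)^{k+2}$ inputs $Y^{G_{t,j}\cup S}$ with $S\subseteq P_{>t}$ and $|S|\le k$. Each is a random input, so
\begin{equation}\label{eq:typical}
\Pr[\text{one of these inputs is not typical}]\le(nK)^{k+2}N^{-2k}\le m^{-2k}.
\end{equation}

\subsection{Building Blocks: Approximate Forward Passes}

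This subsection is deterministic. Fix $Y$, the tokens $\xi_p$, and a $B$-stable network. Put
\[
\delta=B^{-6},\qquad\eps=\frac1{4B^2}.
\]
Since $B\ge2^{10}$, $k\le B$ and $K=B^6$, we have
\begin{equation}\label{eq:par}
4wB^2\delta\le\frac\eps8,\qquad k\delta\le\eps,\qquad\frac2K\le B\eps^2,\qquad B^2\eps^2=\frac\eps4,\qquad2\sqrt{\frac wK}\le\frac\eps4 .
\end{equation}

Fix $G=G_{t,j}$ and $A\subseteq P_{>t}$. A set $S\subseteq A$ is \emph{closed in $A$} for a node $u$ if $|S|\le w$ and
\begin{equation}\label{eq:closed}
|u(G\cup S\cup D)-u(G\cup S)|\le\delta|D|\qquad\text{for all } D\subseteq A\setminus S \text{ with } |D|\le2w .
\end{equation}
Chains involve only small sets. The next lemma uses stability to control every $A$, however large.

\begin{lemma}[After a Break]\label{lem:closed}
Suppose that no node has a long chain over $G=G_{t,j}$. Then for every $A\subseteq P_{>t}$ and every node $u$:
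\begin{enumerate}
\item[(a)] some set is closed in $A$ for $u$;
\item[(b)] if $S$ is closed in $A$ for $u$, then $|u(G\cup A)-u(G\cup S)|\le\eps/8$;
\item[(c)] $|u(G\cup A)-u(G\cup(A\setminus\{p\}))|\le\eps/4$ for all but at most $w$ rows $p\in A$.
\end{enumerate}
With $\delta=0$, the same holds for a network with arbitrary gates, with $0$ in place of $\eps$.
\end{lemma}

\begin{proof}
(a) Start with $S=\emptyset$. While \eqref{eq:closed} fails, add to $S$ an inclusion-minimal set $D$ that violates it. For $p\in D$, minimality gives
\begin{equation}\label{eq:minimal}
|u(G\cup S\cup D)-u(G\cup S\cup(D\setminus\{p\}))|>\delta|D|-\delta(|D|-1)=\delta .
\end{equation}
If $|S|$ ever exceeded $w$, then at the first such time it would be at most $3w=k$. The added blocks would form a long chain. So the process stops at a closed set.

(b) Choose a closed set $S_v$ for each node $v$, with $S_u=S$. Assign to $v$ the number $v(G\cup S_v)$. We claim that this is a $4wB\delta$-run on $Y^{G\cup A}$.

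Let $v$ be in layer $0$. If its token is at a position $\pi_p$ with $p\in A\setminus S_v$, then $v(G\cup A)=v(G\cup S_v\cup\{p\})$. This is within $\delta$ of the assigned number. In every other case the assigned number is exact.

Now let $v=\varphi(v_1,v_2)$, and put $U=S_v\cup S_{v_1}\cup S_{v_2}$. By \eqref{eq:closed}, the numbers assigned to $v,v_1,v_2$ are within $2w\delta$ of their true values on $Y^{G\cup U}$. These true values satisfy the gate equation. By (S2), the assigned numbers violate it by at most $2w\delta(1+B)\le4wB\delta$.

This proves the claim, and (b) follows from (S3) and \eqref{eq:par}. If $\delta=0$, the assignment is exact in layer $0$ and satisfies every gate equation. It is then the true forward pass, whatever the gates are.

(c) Let $S$ be closed in $A$ for $u$. If $p\notin S$, then $S$ is also closed in $A\setminus\{p\}$. Apply (b) twice.
\end{proof}

We measure the effect of breaking hop $t$ on layers $0,\dots,\ell$ by
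\[
\Delta(t,\ell)=\max_{A,u}\Big(\avg_j\,|u(P_{\le t}\cup A)-u(G_{t,j}\cup A)|^2\Big)^{1/2}.
\]
The maximum is over all $A\subseteq P_{>t}$ and all nodes $u$ in these layers. A node of layer $0$ is affected by at most one index $j$, so $\Delta(t,0)\le2/\sqrt K\le\eps$.

\begin{lemma}[Averaging]\label{lem:avg}
If $\Delta(t,\ell)\le\eps$, then for every $A\subseteq P_{>t}$ and every node $u$ in layers $0,\dots,\ell+1$,
\[
\Big|u(P_{\le t}\cup A)-\avg_j u(G_{t,j}\cup A)\Big|\le\frac\eps4 .
\]
\end{lemma}

\begin{proof}
Assign to each node $v$ in these layers the number $\bar v=\avg_jv(G_{t,j}\cup A)$. Evaluate all later gates exactly. We check that this is a $B\eps^2$-run on $Y^{P_{\le t}\cup A}$.

In layer $0$ the error is at most $2/K\le B\eps^2$. For $v=\varphi(v_1,v_2)$ in layers $1,\dots,\ell+1$, expand $\varphi$ around $(\bar v_1,\bar v_2)$. The linear terms average to zero, so (S2) gives
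\[
|\bar v-\varphi(\bar v_1,\bar v_2)|\le\frac B2\sum_{i=1}^2\avg_j|v_i(G_{t,j}\cup A)-\bar v_i|^2\le B\eps^2 .
\]
The last step holds because $v_1,v_2$ lie in layers up to $\ell$, and a variance is at most the mean square distance from any point. By (S3), the run is within $B^2\eps^2=\eps/4$ of the true values.
\end{proof}

\begin{lemma}[One Layer per Hop]\label{lem:step}
Let $t<n$, and suppose that no node has a long chain over any of $G_{t,1},\dots,G_{t,K}$. If $\Delta(t,\ell)\le\eps$, then $\Delta(t+1,\ell+1)\le\eps$.
\end{lemma}

\begin{proof}
Fix $A\subseteq P_{>t+1}$ and a node $u$ in layers $0,\dots,\ell+1$. Put $A_0=(\{t+1\}\times[K])\cup A$ and $A_i=A_0\setminus\{(t+1,i)\}$. Then
\[
P_{\le t}\cup A_0=P_{\le t+1}\cup A,\qquad P_{\le t}\cup A_i=G_{t+1,i}\cup A .
\]
Lemma~\ref{lem:avg}, applied to $A_0$ and to $A_i$, gives
\[
|u(P_{\le t+1}\cup A)-u(G_{t+1,i}\cup A)|\le\frac\eps2+\avg_j a_{ij},
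\qquad a_{ij}=|u(G_{t,j}\cup A_0)-u(G_{t,j}\cup A_i)| .
\]
Fix $j$. By Lemma~\ref{lem:closed}(c), $a_{ij}\le\eps/4$ for all but $w$ indices $i$. Also $a_{ij}\le2$ for all $i$. So the root mean square of $a_{ij}$ over $i$ is at most $\eps/4+2\sqrt{w/K}\le\eps/2$. The triangle inequality for the root mean square completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sens}}

Let $s=m/B^8$ and assume $LT<n$. Let $\omega_1,\dots,\omega_T$ be independent and uniform in $[0,1]$. We realize the model's run on $Y^P$ as
\[
c_\tau=\mathbf 1\big[\omega_\tau<y_{c_{<\tau}}(Y^P)\big].
\]

\paragraph{An ideal transcript.} For an input $Z$, define recursively
\[
q_\tau(Z)=\avg_j\,y_{\gamma_{<\tau}(Z)}\big(Z^{G_{\tau L,j}}\big),\qquad\gamma_\tau(Z)=\mathbf 1[\omega_\tau<q_\tau(Z)] .
\]
The string $\gamma_{\le\tau}(Z)$ depends only on $Z$, on $\omega_{\le\tau}$, and on the $\xi_p$ with $p\in P_{\le\tau L}$. Since $LT<n$, the bit $\gamma_T(Y)$ is independent of $\sigma_n$. It is therefore correct with probability exactly $1/2$. It suffices to prove that $c=\gamma(Y)$ with probability at least $1-5/B$.

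\paragraph{Bad events.} Number the nodes of each network from $1$ to $W=B^{2k}$, with repetitions if needed, and give the output number $1$. For $\tau\in[T]$, $(\tau-1)L<t\le\tau L$, $j\in[K]$ and $g\in[W]$, apply Lemma~\ref{lem:count} over $G_{t,j}$. Take $u_Z$ to be node $g$ of the network indexed by $\gamma_{<\tau}(Z)$. This choice is allowed because $P_{\le(\tau-1)L}\subseteq G_{t,j}$. We exclude four events.
\begin{enumerate}
\item One of the inputs in \eqref{eq:typical} is not typical. This has probability at most $m^{-2k}$.
\item For some $\tau,t,j,g$ there is a long counted chain. By \eqref{eq:chains}, this has probability at most
\[
nKW(2s/m)^{w+1}\le B^7B^{6w}(2/B^8)^{w+1}\le2/B .
\]
\item For some $\tau$ and $j$, with $t=\tau L$ and $g=1$, there is any counted chain. This has probability at most $TK\cdot2s/m\le2/B$.
\item For some $\tau$, $|\omega_\tau-q_\tau(Y)|\le\eps$. Since $q_\tau(Y)$ is independent of $\omega_\tau$, this has probability at most $2\eps T\le1/(2B)$.
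\end{enumerate}
The total is at most $5/B$. Assume that none of these events occurs.

\paragraph{Induction on the CoT.} We prove that for every $\tau$,
\begin{equation}\label{eq:cot}
c_{\le\tau}=\gamma_{\le\tau}(Y)=\gamma_{\le\tau}(Y^S)\qquad\text{for all } S\subseteq P_{>\tau L}\text{ with }|S|\le k .
\end{equation}
This is trivial for $\tau=0$. Assume it for $\tau-1$. Consider the network indexed by $c_{<\tau}$, and let $y$ be its output.

Let $(\tau-1)L<t\le\tau L$. By the induction hypothesis and the exclusion of event 1, every chain for a node of this network over $G_{t,j}$ is counted. So no node has a long chain over these bases. Moreover, $y$ has no chain over any $G_j:=G_{\tau L,j}$. It follows that
\begin{equation}\label{eq:out}
|y(G_j\cup S)-y(G_j)|\le\delta|S|\qquad\text{for all } S\subseteq P_{>\tau L}\text{ with }|S|\le k,
\end{equation}
because a minimal counterexample would be a chain with one block, as in \eqref{eq:minimal}. Hence $|q_\tau(Y^S)-q_\tau(Y)|\le k\delta\le\eps$. The exclusion of event 4 gives $\gamma_\tau(Y^S)=\gamma_\tau(Y)$.

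Next, start from $\Delta((\tau-1)L+1,0)\le\eps$ and apply Lemma~\ref{lem:step} $L-1$ times. This gives $\Delta(\tau L,L-1)\le\eps$. By Lemma~\ref{lem:avg},
\[
\Big|y(P)-\avg_jy(G_j\cup P_{>\tau L})\Big|\le\frac\eps4 .
\]
By \eqref{eq:out}, the empty set is closed in $P_{>\tau L}$ for $y$ over each $G_j$. So Lemma~\ref{lem:closed}(b) gives $|y(G_j\cup P_{>\tau L})-y(G_j)|\le\eps/8$. Together these show $|y(P)-q_\tau(Y)|<\eps$. The exclusion of event 4 gives $c_\tau=\gamma_\tau(Y)$. This proves \eqref{eq:cot} and the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that Lipschitz functions of Gaussian tokens have low sensitivity with very high probability. We use the Gaussian Poincar\'e inequality \cite{BLM}: if $f$ is Lipschitz and $g$ is a standard Gaussian vector, then $\mathrm{Var}\,f(g)\le\E\|\nabla f(g)\|_2^2$. Applying it to one token at a time gives
\begin{equation}\label{eq:poincare}
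\sum_\pi\E|f(X^{\pi\leftarrow\xi})-f(X)|^2\le2\,\E\|\nabla f(X)\|_2^2 .
\end{equation}
This also holds for complex $f$, by treating the real and imaginary parts separately.

\begin{lemma}\label{lem:lip}
Let the tokens be independent standard Gaussian vectors, and let $u$ be $\lambda$-Lipschitz in the Euclidean norm. For $\delta>0$ and $0<s\le N$,
\[
\Pr[\sens_\delta(u,X)\ge s]\le2^{-\lfloor\delta\sqrt{s/40}/\lambda\rfloor}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\lambda=1$. Define
\[
M(X,r)=\sum_\pi\Pr_\xi\big[|u(X^{\pi\leftarrow\xi})-u(X)|\ge r\big],\qquad Q(X)=\sup\{r\ge0:M(X,r)\ge s\}.
\]
As a function of $r$, $M$ is nonincreasing and left-continuous, starts at $N$ and tends to $0$. So $Q$ is finite, and $Q(X)\ge r$ holds exactly when $M(X,r)\ge s$. Each difference $u(X^{\pi\leftarrow\xi})-u(X)$ is $2$-Lipschitz in $X$, and hence so is $Q$.

Put $h=\sqrt{40/s}$ and fix $r\ge h$. Let $\theta\sim\mathcal N(0,r^{-2})$ be independent of the input, and define
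\[
\psi=\min\Big\{1,\max\Big\{0,\frac{Q-r+h}{h}\Big\}\Big\},\qquad f=\psi\,e^{\mathrm i\theta u}.
\]
The function $f$ vanishes on the open set where $Q<r-h$. Almost everywhere,
\[
\|\nabla f\|_2^2=\|\nabla\psi\|_2^2+\psi^2\theta^2\|\nabla u\|_2^2\le4/h^2+\theta^2 .
\]
Averaged over $\theta$, the right side of \eqref{eq:poincare} is therefore at most $(10/h^2)\Pr[Q\ge r-h]=(s/4)\Pr[Q\ge r-h]$.

For the left side, suppose that $Q(X)\ge r$ and $|u(X')-u(X)|\ge r$. Then $\psi(X)=1$, and
\[
\E_\theta|f(X')-f(X)|^2\ge1+\psi(X')^2-2\psi(X')e^{-1/2}\ge1-e^{-1}\ge\tfrac12 .
\]
So the averaged left side is at least $(s/2)\Pr[Q\ge r]$. We conclude that
\[
\Pr[Q\ge r]\le\tfrac12\Pr[Q\ge r-h].
\]
Apply this $\lfloor\delta/h\rfloor$ times, starting from $r=\delta$. Finally, $\sens_\delta(u,X)\ge s$ implies $Q(X)\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $LT<n$. Let $\mu$ be the law of a token with independent coordinates $\max\{-1,\min\{1,B^9g\}\}$, where $g$ is standard Gaussian. Then $\val$ is uniform. A coordinate differs from $\pm1$ with probability at most $B^{-9}$, and the consulted tokens have law $\mu$. So a random input is invalid with probability at most
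\[
nKdB^{-9}\le\frac{50\log B}{B}.
\]

By (S1) and (S3), each node is locally $B^2$-Lipschitz in the sup norm. The set of inputs is convex, so it is globally $B^2$-Lipschitz. As a function of the underlying Gaussians, each node is thus $B^{11}$-Lipschitz in the Euclidean norm.

Apply Lemma~\ref{lem:lip} with $\delta=B^{-6}$ and $s=m/B^8=B^{42}$. A given node has sensitivity at least $s$ with probability at most $2^{-B^2}$. The model has at most $2^TB^{2k}$ nodes in total. Since $T,k\le B$ and $N\le B^{57}$, for large $B$ we have
\[
2^TB^{2k}2^{-B^2}\le N^{-2k}.
\]
So Theorem~\ref{thm:sens} applies, and the model succeeds on a random input with probability at most $1/2+5/B$. By assumption it succeeds with probability at least $2/3-50\log B/B$. For large $B$ this is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:digital}}

Suppose that the depth is $L<n$. Use Appendix~\ref{app:path} with $\delta=0$, taking $u_Z$ to be a fixed node. By \eqref{eq:chains} and \eqref{eq:typical}, no node has a long chain over any base, except with probability
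\[
m^{-2k}+nKW(2s/m)^{w+1}\le9^{-6}+1/50 .
\]
Assume that there is no such chain. Say that $j$ \emph{affects} $u$ at $(t,A)$ if $u(P_{\le t}\cup A)\ne u(G_{t,j}\cup A)$. Let $H(t,\ell)$ be the following statement: for every $A\subseteq P_{>t}$, each node in layers $0,\dots,\ell$ is affected at $(t,A)$ by at most $w$ indices. The statement $H(t,0)$ holds for every $t$.

We show that $H(t,\ell)$ implies $H(t+1,\ell+1)$. Let $u$ lie in layers $0,\dots,\ell+1$. Since a gate has two arguments, at most $2w$ indices affect $u$ at $(t,A')$, for every $A'\subseteq P_{>t}$.

Suppose that a set $I$ of $w+1$ indices affects $u$ at $(t+1,A)$. Define $A_0$ and $A_i$ as in Lemma~\ref{lem:step}. Since $K=9w^2>2w(w+2)$, some $j$ affects $u$ at none of the pairs $(t,A_i)$ with $i\in I\cup\{0\}$. For this $j$,
\[
u(G_{t,j}\cup A_0)\ne u(G_{t,j}\cup A_i)\qquad\text{for all } i\in I .
\]
This contradicts the exact form of Lemma~\ref{lem:closed}(c).

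Starting from $H(n-L,0)$, we obtain $H(n,L)$. Thus, for uniform $j$, the output satisfies $y(P)=y(G_{n,j})$ with probability at least $1-w/K\ge8/9$. In the unconditioned space, $y(G_{n,j})$ is independent of $\sigma_n$. So the success probability is at most $1/2+1/9+9^{-6}+1/50<2/3$. \qed

\subsection{Proofs of Theorem~\ref{thm:rnn} and Proposition~\ref{prop:tight}}

Represent true and false by $1$ and $-1$. Represent AND, OR and NOT by $\min$, $\max$ and sign change. A circuit of these operations is a ReLU network, and it is $1$-Lipschitz in the sup norm. Since $\min\{-1,x\}=-1$ on $[-1,1]$, an AND with a false bit erases any coordinate of an irrelevant token.

\begin{proof}[Proof of Theorem~\ref{thm:rnn}]
The state holds $\sigma_{t-1}$, an accumulator in $\{0,1\}^d$, and the position $(t,j,a)$. This takes $O(k\log N)$ bits. The transition computes the bit $[\sigma_{t-1}(j)=a]$, takes its AND with each coordinate of the token, and XORs the result into the accumulator. At the end of a table it moves the accumulator into $\sigma$ and clears it. It also advances the position. This is a Boolean circuit of size $\mathrm{poly}(k,\log N)$. Under the representation above, the state stays Boolean and correct on valid inputs. The Lipschitz claim holds because the unrolled RNN is a circuit of the same operations.
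\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For the first network, perform the hops in order. The bits of $\sigma_{t-1}(j)$ are parities of the bits of $\sigma_{t-1}$. So all selection bits of a table can be computed in depth $O(\log N)$. Mask the tokens with them and XOR the results by a balanced tree. The total depth is $O(n\log N)$ and the size is $N^{O(1)}$. On Boolean inputs, only the consulted tokens and at most one other token can affect a given node. This is the sensitivity bound stated after Theorem~\ref{thm:digital}.

For the second network, compute for each hop the $m^k\times m^k$ matrix that indicates which state is mapped to which. Multiply these matrices over $(\max,\min)$ in a balanced tree. On a valid input, induction shows that for each interval of hops in the tree, the row of its true starting state is the Boolean indicator of its true final state. The depth is $O(k\log N\log2n)$ and the size is $N^{O(k)}$.

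In both cases, insert identity gates to make the circuit layered. Output $(1+z)/2$, where $z$ is the answer bit. Let $L$ be the depth, so that $L+1\le B/10$ for a suitable $C_0$. Replace $\max\{a,b\}$ by
\[
\frac1B\ln\frac{e^{Ba}+e^{Bb}}2,
\]
and replace $\min$ symmetrically. The new gates preserve $[-1,1]$, are $1$-Lipschitz in the sup norm, and have Hessian norm at most $B$. Errors grow by at most $\eta$ per layer, so the network is $B$-stable. Each gate has changed by at most $1/B$, so the output has changed by at most $L/B\le1/10$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:trans}}

\begin{lemma}\label{lem:compile}
Consider a $\Lambda$-bounded Transformer with $L'$ layers and at most $V\ge N$ operations per forward pass, generating $T'$ tokens. It is a $(\Lambda L'\log V)^{O(1)}$-stable model of size $V^{O(1)}$ and depth $O(L'\log V)$, with $O(T'\log V)$ steps.
\end{lemma}

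\begin{proof}
Let $R$ denote quantities of the form $(\Lambda L'\log V)^{O(1)}$. For a fixed generated prefix, the generated tokens are constants. Consider one Transformer layer, on a state within distance $1$ of a true state. We implement its parts as follows.

\emph{Linear maps.} A signed sum with coefficients of total absolute value at most $\Lambda$ is a balanced tree of convex combinations, followed by a rescaling. The errors made in the tree add up along its depth.

\emph{Pointwise operations.} Activations, products and residual additions are single gates. A normalization uses squares, averages, products and the gate $v\mapsto(\kappa+v)^{-1/2}$ with $\kappa\ge1/\Lambda$. We extend this gate to negative $v$ by its quadratic Taylor polynomial at $0$.

\emph{Attention.} Scores are sums of at most $\Lambda$ products. For a set of keys, keep the log-sum-exp $\lambda$ of their scores and the softmax average $v$ of their values. Merge two sets by
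\[
\lambda''=\ln(e^\lambda+e^{\lambda'}),\qquad\alpha=\frac1{1+e^{\lambda'-\lambda}},\qquad v''=\alpha v+(1-\alpha)v' ,
\]
and arrange the merges in a balanced tree. Suppose each gate makes an error of at most $\eta$. A merge increases the largest error in $\lambda$ by $O(\eta)$. It increases the largest error in $v$ by at most $R$ times the sum of $\eta$ and the error in $\lambda$. So these errors also accumulate additively.

A Transformer layer has a constant number of such stages. After inserting identity gates, it is a layered network of depth $O(\log V)$. Its values lie in an interval $[-R,R]$, on which its gates have first and second derivatives bounded by another such quantity. For $\eta\le1/R$, errors of size $\eta$ in its input and gates cause errors of at most $R\eta$ at its nodes.

An $\eta$-run of the whole network is thus an exact Transformer computation with an extra error of at most $R\eta$ after each layer. We telescope over these errors, using the Lipschitz bound between layers. By induction on the layer, the residual stream stays within $(L'+1)\Lambda R\eta$ of its true value, provided this number is at most $1/2$. The same bound, times $R$, holds inside each layer. Dividing all internal values by a bound on their range gives (S1)--(S3).

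Finally, sample each token one bit at a time. The conditional probability of a bit is a constant or the sigmoid of a difference of two log-sum-exps of logits. The same trees compute it. We encode the answer token so that its last bit is the answer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
We may assume $L'T'\le n$. Take $B=n^{C'}$ for a large constant integer $C'$, so that $N=nB^{56}\le B^{57}$. For large $n$, Lemma~\ref{lem:compile} turns the Transformer into a $B$-stable model of size $N^{O(1)}$. The exponent of this size depends only on $C$, so the size is at most $B^{2k}$ for a large constant $k$. Theorem~\ref{thm:rnn} gives the RNN. Theorem~\ref{thm:main} gives $n=O(L'T'\log^2N)$, and $\log N=O(\log n)$.
\end{proof}

\end{document}
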